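# Exact Horizon Exponents for KL-Regularized Planning with Stochastic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in KL-regularized Markov decision processes with arbitrary state and action spaces. Under deterministic transitions, any fixed accuracy costs a number of simulator calls linear in the horizon $H$. Under stochastic transitions, existing state-independent guarantees are polynomial in the inverse accuracy but do not determine the dependence on $H$. We determine it up to logarithmic factors. Let $B$ be the reward range and $\varepsilon$ the accuracy, both in units of the temperature, and let

$$\Psi(g)=\log\frac{e^g-1}{g}-1+\frac{g}{e^g-1}.$$

Estimating the optimal value takes $\widetilde\Theta(H^k)$ calls whenever $\Psi^k(B)<2\varepsilon<\Psi^{k-1}(B)$, where $\Psi^k$ is the $k$-fold iterate. For $k\ge2$, acting $\varepsilon$-optimally for one episode obeys the same law with $\varepsilon$ in place of $2\varepsilon$. Away from an explicit sequence of thresholds, the optimal exponent is therefore an explicit integer. The upper bound reduces a problem with reward range $g$ to one with range nearly $\Psi(g)$, multiplying the cost by $O(H\log H)$. The lower bound shows that each of these factors of $H$ is necessary, even with two actions and known transitions.

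## 1 Introduction

Many sequential decision problems ask for a policy that earns high reward while staying close to a reference policy in Kullback–Leibler (KL) divergence. Examples include path-integral control (Kappen, 2005; Todorov, 2006), maximum-entropy models of behavior (Ziebart et al., 2010), and the alignment of language models (Foster et al., 2025). When the state space is too large to enumerate, a planner must work locally. It simulates possible futures from the current state and uses them to estimate a value or choose an action.

With deterministic transitions, the optimal value is $\log\mathbb E\,e^R$, where $R$ is the reward of a trajectory drawn from the reference policy. For a bounded reward and a fixed accuracy, a constant number of rollouts suffices. With stochastic transitions, this formula is only an upper bound, because it credits the agent with control over the environment's randomness (Levine, 2018). The true value alternates exponential and ordinary averages, once for each time step.

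The standard approach to such nested averages is recursive sampling. Sparse sampling has a cost independent of the number of states but exponential in the depth (Kearns et al., 2002). Later methods use the smoothness of the regularized Bellman operator to obtain costs polynomial in the inverse accuracy at a fixed effective horizon (Grill et al., 2019; Meunier et al., 2025). They leave open the cost of a long task with a bounded outcome reward, where the accuracy is fixed and the horizon grows. We find the exact exponent of the horizon in this regime.

### 1.1 Our contributions

The answer depends on one scalar function. For a random variable $R\in[0,g]$, the largest possible value of $\log\mathbb Ee^R-\mathbb ER$ is $\Psi(g)$. We show that each additional factor of $H$ in the simulation budget applies $\Psi$ once more to the worst-case uncertainty.

1. We determine the horizon exponent of value estimation for every reward range and every accuracy outside an explicit sequence of thresholds. We do the same for near-optimal control.

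2. We give a reduction that shrinks the reward range from $g$ to nearly $\Psi(g)$. It adds one bit of memory to the state and absorbs part of the reward into the reference policy.

3. We prove a composition theorem for adaptive queries to trees. It yields hard instances that match the reduction in accuracy and, up to logarithms, in cost.

Section 2 defines the problem, and Section 3 states the main results. Section 4 develops the reduction, and Section 5 constructs the hard instances. All proofs are in the appendix.

### 1.2 Related work

**Planning in large state spaces.** Grill et al. (2019) obtain $\widetilde O(\varepsilon^{-4})$ calls for discounted entropy-regularized problems. Their constants depend on the discount factor, and their method uses sparse sampling at coarse accuracies. Dam (2026) develops a second-order version with optimal-transport smoothing. Beck et al. (2023) and Meunier et al. (2025) obtain costs polynomial in $1/\varepsilon$ by multilevel Monte Carlo. These results concern the exponent of the accuracy, whereas ours concern the exponent of the horizon. For optimal stopping, Chen and Goldberg (2018) give methods polynomial in the horizon at each fixed accuracy. Other guarantees for KL-regularized problems use a tabular model (Liu, 2026) or linear structure (Foster et al., 2025). We assume neither.

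**Reward shaping and nested simulation.** The logarithm of a soft-optimal policy differs from its reward by potential-based shaping (Ng et al., 1999), and so preserves differences of policy values (van der Laan et al., 2025, Lemma 1 and Theorem 1). Lemma 2 is the approximate form of this identity that we need. Our planner nests rollouts, as do Tesauro and Galperin (1996) and Cazenave (2009). It samples with Bernoulli factories (Keane and O'Brien, 1994), including the race and exponentiation procedures used by Dughmi et al. (2017). Its central step is a nonlinear, simulable analogue of placing a martingale between a supermartingale and a submartingale (Choulli and Stricker, 1998).

**Query lower bounds.** Ben-David and Blais (2020) show that composing randomized query problems requires accounting for many cheap, weakly informative probes. The same difficulty arises here. We handle it with an online version of the heavy-path decomposition of Sleator and Tarjan (1983), combined with posterior resampling and a self-normalized martingale inequality (Bercu and Touati, 2008).

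## 2 Problem setup

### 2.1 MDP, regularized return, and simulator

Consider a Markov decision process (MDP) with horizon $H$, standard Borel state and action spaces, initial state $s_0$, transition kernel $P$, and reference policy $\pi_0$. The time index is part of the state. A reward $R(s_H)\in[0,B]$ is received at the end. Running rewards whose total lies in $[0,B]$ are covered by adding their partial sum to the state. We measure rewards in units of the temperature, so the KL penalty has coefficient one.

A policy $\pi$, possibly history dependent, induces a trajectory law $\mathbb P^\pi$ and has return

$$J(\pi)=\mathbb E^\pi R-\mathrm{KL}(\mathbb P^\pi\,\|\,\mathbb P^{\pi_0}).$$

The largest return is $V(s_0)$, where $V=R$ at terminal states and

$$V(s)=\log\int\exp\Big\{\int V(s')\,P(ds'\mid s,a)\Big\}\,\pi_0(da\mid s).$$

We use the local-access model. A *call* returns a fresh draw from $\pi_0(\cdot\mid s)$ or $P(\cdot\mid s,a)$ at a state $s$ that the planner has already seen. The reward of a terminal state is revealed when that state is reached.

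### 2.2 Planning tasks

Let $N_{\rm val}(H,B,\varepsilon)$ be the infimum of the worst-case expected number of calls over planners that, on every such MDP, estimate $V(s_0)$ within $\varepsilon$ with probability at least $2/3$.

An *agent* plays one real episode and may call the simulator between actions. Averaging over its simulations and internal randomness gives a policy $\pi$. Let $N_{\rm act}(H,B,\varepsilon)$ be the corresponding infimum over agents that achieve $J(\pi)\ge V(s_0)-\varepsilon$ on every such MDP.

### 2.3 Chains and the gap map

It is convenient to treat actions and transitions as separate steps. A *chain* consists of a Markov kernel $K$ run for $n$ steps from $s_0$, a bounded terminal reward $R$, and a classification of each step as a *decision* or a *chance* step. It has *range* $g$ if $R\in[0,g]$. Its Bellman operator is

$$\mathcal BF(s)=\begin{cases}\log (Ke^F)(s)&\text{at a decision step},\\ (KF)(s)&\text{at a chance step}.\end{cases}$$

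Its value satisfies $V=\mathcal BV$, with $V=R$ at the end.

Let $\mathbb P$ be the path law under $K$. A *strategy* is a path law $\mathbb Q$ under which every chance step follows $K$, conditionally on the entire past. Its return is $J(\mathbb Q)=\mathbb E_{\mathbb Q}R-\mathrm{KL}(\mathbb Q\|\mathbb P)$, and its *regret* is $V(s_0)-J(\mathbb Q)$. An MDP is a chain with $n=2H$, in which $\pi_0$ gives the decision steps and $P$ gives the chance steps.

For $g>0$, write $y=e^g-1$ and define the *gap map*

$$\Psi(g):=\max_{p\in[0,1]}\{\log(1+yp)-gp\}=\log\frac yg-1+\frac gy. \tag{1}$$

The maximum is attained at $p_*=1/g-1/y$. The map is continuous and increasing, and $0<\Psi(g)<g$. The number $e^{\Psi(g)}$ is the ratio in the reverse arithmetic–geometric mean inequality of Specht (1960).

**Lemma 1 (Rollout bounds).** *For a chain of range $g$, let $p(s)=\mathbb E_{\mathbb P}[R\mid s]/g$. Then*

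$$gp(s)\le V(s)\le\log\{1+yp(s)\}\le gp(s)+\Psi(g).$$

*In particular, the strategy $\mathbb P$ has regret at most $\Psi(g)$.*

## 3 Exact horizon exponents

Write $\Psi^0(B)=B$ and $\Psi^{k}(B)=\Psi(\Psi^{k-1}(B))$. This sequence decreases to zero. In the next two theorems, the positive constants $c$, $C$, and $H_0$ depend only on $B$ and $\varepsilon$.

**Theorem 1 (Value estimation).** *Let $k\ge1$, and suppose that $\Psi^k(B)<2\varepsilon<\Psi^{k-1}(B)$. Then, for $H\ge H_0$,*

$$c\,\frac{H^k}{(\log H)^{2k-2}}\ \le\ N_{\rm val}(H,B,\varepsilon)\ \le\ C\,H^k(\log H)^{k-1}.$$

**Theorem 2 (Near-optimal control).** *Let $k\ge2$, and suppose that $\Psi^k(B)<\varepsilon<\Psi^{k-1}(B)$. Then, for $H\ge H_0$,*

$$c\,\frac{H^k}{(\log H)^{2k-2}}\ \le\ N_{\rm act}(H,B,\varepsilon)\ \le\ C\,H^k(\log H)^{k-1}.$$

In both theorems, the upper bound uses only the first inequality of the hypothesis, and the lower bound uses only the second. The lower bounds hold for finite MDPs with two actions, a uniform reference policy, known transitions, and rewards in $\{0,B\}$.

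Coarser accuracies need no planning. If $2\varepsilon\ge B$, the constant estimate $B/2$ suffices. If $\varepsilon\ge\Psi(B)$, the reference policy is $\varepsilon$-optimal.

**Corollary 1 (Growth of the exponent).** *For $B\ge1$ and $\varepsilon\le1/4$, the exponent in either theorem is*

$$k=\kappa(B)+\log_2\log(1/\varepsilon)+O(1).$$

*Here the remainder is bounded by a universal constant, and $\kappa(B):=\min\{j:\Psi^j(B)\le1\}$ satisfies $\kappa(B)\sim B/\log B$ as $B\to\infty$.*

**Example 1 (Unit reward range).** For $B=1$, the first three iterates are approximately $0.123$, $1.9\times10^{-3}$, and $4.5\times10^{-7}$. Estimating the value within $10^{-1}$, $10^{-2}$, and $10^{-4}$ therefore takes $\widetilde\Theta(H)$, $\widetilde\Theta(H^2)$, and $\widetilde\Theta(H^3)$ calls, respectively. ∎

**Example 2 (Lower temperature).** Suppose the reward lies in $[0,1]$, the temperature is $0.1$, and the value is wanted within $0.01$. In our units, $B=10$ and $\varepsilon=0.1$. The iterates are approximately $6.70$, $3.80$, $1.53$, $0.284$, and $0.010$, so the complexity is $\widetilde\Theta(H^5)$. Under deterministic transitions it is $O(H)$. ∎

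## 4 Range reduction

### 4.1 Absorbing reward into the reference policy

Any solution of the Bellman equation can be subtracted from the reward, provided that its optimal policy becomes the new reference. The next lemma allows a small error in the equation.

**Lemma 2 (Shaping by an approximate solution).** *Let $W$ be bounded, with $|\mathcal BW-W|\le\delta$ at all nonterminal states. Define a new chain with reward $R'=R-W$. Its kernel is $K'=K$ at chance steps and $K'(s,ds')\propto e^{W(s')}K(s,ds')$ at decision steps. Then the two chains have the same strategies, and*

$$|V'-(V-W)|\le n\delta,\qquad |J'(\mathbb Q)-\{J(\mathbb Q)-W(s_0)\}|\le n\delta$$

*for every strategy $\mathbb Q$ of finite return.*

We therefore seek a solution $W$ whose terminal values are close to $R$ and whose optimal policy is cheap to sample.

### 4.2 A Bellman solution with one bit of memory

Fix a chain of range $g$ and a slack $\eta>0$. Set $g'=\Psi(g)+\eta$ and define

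$$w_1(p)=gp,\qquad w_0(p)=\log(1+yp)-g'.$$

By (1), $\eta\le w_1-w_0\le g'$ on $[0,1]$. We add a bit $m$ to the state and take

$$W(s,m)=w_m(p(s)).$$

At a terminal state, $R=w_1(p)$, so $R-W\in[0,g']$.

The upper function $w_1(p(s))$ solves the Bellman equation at chance steps and drifts upward at decision steps. The lower function $w_0(p(s))$ solves it at decision steps and drifts downward at chance steps. Random switches between them can cancel both drifts.

To make this precise, put $F_m=w_m$ at a chance step and $F_m=e^{w_m}$ at a decision step. In either case, one of $F_0,F_1$ is affine in $p$. We call the other one *curved* and denote it by $F$. Define

$$G(s)=\Big|\int F(p(s'))\,K(s,ds')-F(p(s))\Big|,\qquad \Delta(s)=F_1(p(s))-F_0(p(s)). \tag{2}$$

When $m$ indexes the curved function, we switch it with probability $G/(G+\Delta)$. Otherwise we leave it unchanged. With this rule, $W$ solves the Bellman equation exactly.

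### 4.3 Simulating the reduced problem

A rollout from $s$ gives a coin with bias $p(s)$. The switching probability must be accurate to $O(1/n)$, and estimating it to that precision at every step would be too expensive. However, $G(s)$ is a weighted average of squared differences of coin biases. The following lemma lets us sample the switch without estimating its probability.

**Lemma 3 (A coin for a squared difference).** *For every integer $T\ge2$, there is a procedure that takes coins of unknown biases $p,q$ and returns a bit whose mean lies in $[(p-q)^2,(p-q)^2+3/T]$. It uses $O(\log T)$ flips in expectation, uniformly in $p$ and $q$.*

**Theorem 3 (Range reduction).** *For every $g,\eta>0$, there is a constant $C$ with the following property. Every chain $\mathcal C$ of range $g$ and length $n\ge2$ can be converted into a chain $\mathcal C'$ of range $\Psi(g)+\eta$. The new chain has states $(s,m)$, initial state $(s_0,1)$, and the same step types, and it satisfies the following.*

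1. *The values obey $|V(s_0)-\mathbb E_{\mathbb P}R-V'(s_0,1)|\le\eta$.*
2. *Deleting the memory bit from a strategy of $\mathcal C'$ gives a strategy of $\mathcal C$ whose regret is larger by at most $2\eta$.*
3. *From any state, a transition of $\mathcal C'$ can be sampled exactly using at most $Cn\log n$ transitions of $\mathcal C$ in expectation. At a chance step, it consists of an update of $m$ followed by an independent draw from $K$. The reward is an explicit function of $R(s)$ and $m$.*

Our planner applies Theorem 3 a total of $k-1$ times. This gives chains $\mathcal C_0,\ldots,\mathcal C_{k-1}$ with ranges $g_0=B$ and $g_{j+1}=\Psi(g_j)+\eta$. It estimates the mean reward of each chain by an average $\widehat R_j$ of rollouts and returns

$$\widehat V=\sum_{j=0}^{k-1}\widehat R_j+\tfrac12\Psi(g_{k-1}). \tag{3}$$

Our agent follows the kernel of $\mathcal C_{k-1}$.

## 5 Matching lower bounds

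### 5.1 Hiding the source of randomness

A *template* is a finite tree of decision and chance nodes, each with the uniform kernel on its children. A *pair* consists of two distributions $\mathcal D_0,\mathcal D_1$ over assignments of rewards in $\{0,B\}$ to the leaves of one template. The index $x\in\{0,1\}$ is called the *label*. Pair $0$ has a single leaf with reward $Bx$.

A *link* is a Lipschitz function $f:\mathbb R\to[c_f,1-c_f]$ for some $c_f>0$. Given an inner pair, a link, and integers $L,M$, we construct a new pair as follows.

1. Take a complete four-ary *outer tree* of depth $L$. At each internal vertex, a decision step chooses $a\in\{\pm1\}$, and then a chance step chooses $b\in\{\pm1\}$.
2. Below each outer leaf $u$, place a chance node with $M$ children. Each child is the root of a *copy* of the inner template.
3. Draw independent uniform signs $\xi_v$ at the internal outer vertices. The edge $(a,b)$ leaving $v$ has increment $\xi_va$ if $x=1$ and $\xi_vb$ if $x=0$. Let $Z_u$ be $L^{-1/2}$ times the sum of the increments on the path to $u$.
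4. Independently for each copy below $u$, draw a label $X\sim\mathrm{Bernoulli}(f(Z_u))$, and draw its rewards from the inner distribution $\mathcal D_X$.

Under label $1$, actions drive the hidden random walk. Under label $0$, the environment drives it. Pair $i$ is obtained by applying this construction to pair $i-1$ with a link $f_i$.

**Lemma 4 (Values of the hard pairs).** *For every $j\ge0$ and $\gamma>0$, there are links $f_1,\ldots,f_j$ such that the following holds for all sufficiently large $L$. For each $i\le j$, the root value of pair $i$ under label $x$ converges in probability, as $M\to\infty$, to a number $\nu_x^{(i)}$. These numbers satisfy*

$$\nu_1^{(i)}-\nu_0^{(i)}\ge\Psi^i(B)-\gamma.$$

### 5.2 A composition theorem

Fix a budget $Q\ge1$. A *probing rule* is a deterministic adaptive procedure that reads the rewards of $\tau\le Q$ leaves. Under a uniform prior on the label, let

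$$\theta=2\Pr(x=1\mid\text{transcript})-1.$$

A pair is *$\alpha$-opaque* if every probing rule satisfies $\mathbb E\theta^2\le\alpha\,\mathbb E\tau$. Pair $0$ is $1$-opaque. Because the bound is linear in $\mathbb E\tau$, it also controls rules that collect a little information from each of many copies.

**Theorem 4 (Composition).** *Suppose the inner pair is $\alpha$-opaque, where $0<\alpha\le1$, and let $\ell=\log(eQL/\alpha)$. Then the new pair is $(C\alpha\ell^2/L)$-opaque. The constant $C$ depends only on the link.*

Along any single path, the increments have the same law under both labels. For a fixed set of queries, one could couple them along heavy paths, leaving only logarithmically many discrepancies on each queried path. An adaptive rule, however, can change which paths are heavy. The proof redraws a hidden sign from its posterior whenever this happens and bounds the total information cost of these redraws.

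To turn pair $j$ into an MDP, take $L=\lfloor H/(2j)\rfloor-1$ when $j\ge1$. Each outer vertex is one MDP step. Each $M$-ary node is one step at which both actions have the same transition law. Finally, replace each leaf by a separate deterministic corridor, with the reward at its end, so that the horizon is $H$. Every corridor has length at least $H/2$.

**Lemma 5 (Cost of distinguishing the labels).** *Fix $j\ge0$, the links, and $a_0>0$. Suppose a test makes at most $N$ calls in expectation under each label of pair $j$, and its acceptance probabilities under the two labels differ by at least $a_0$. Then $N\ge cH^{j+1}/(\log H)^{2j}$ for all $H\ge H_0$. The constants depend only on $j$, the links, and $a_0$.*

## 6 Conclusion

We determined the horizon exponent of KL-regularized planning for both value estimation and control. It is the number of iterations of an explicit scalar map needed to bring the reward range below the tolerance.

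Three questions remain. The bounds differ by a factor of order $(\log H)^{3k-3}$. At an accuracy exactly equal to a threshold, monotonicity only places the exponent between those of the two neighboring intervals. Finally, we have not optimized the dependence of the constants on $B$ and $\varepsilon$, so our bounds do not cover accuracies that shrink with the horizon.

# Supplementary Appendix

Appendices A–C prove the results of Sections 2, 4, and 5. Appendix D combines them to prove the main results.

## A Proofs for Section 2

**Proof of Lemma 1.** At a terminal state, $V=gp\le\log(1+yp)$ by concavity of the logarithm. At every other state, $Kp=p$, and Jensen's inequality gives $KF\le\mathcal BF\le\log Ke^F$. Hence

$$\mathcal B(gp)\ge gp,\qquad \mathcal B\log(1+yp)\le\log(1+yp).$$

The first two inequalities follow by backward induction and monotonicity of $\mathcal B$. The third is (1). Finally, $J(\mathbb P)=gp(s_0)$. ∎

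## B Proofs for Section 4

**Proof of Lemma 2.** At both types of step, $\mathcal B'(V-W)=\mathcal BV-\mathcal BW$. Thus $V-W$ satisfies the new Bellman equation within $\delta$ and has the correct terminal values. Since $\mathcal B'$ is nonexpansive in the supremum norm, backward induction gives the first bound.

The strategies agree because the chance kernels agree. Let $U_t=W(s_{t+1})-\mathcal BW(s_t)$. The log-likelihood ratio $\log(d\mathbb P'/d\mathbb P)$ is the sum of $U_t$ over decision steps. At chance steps, $U_t$ has mean zero under every strategy. Therefore

$$\Big|\mathbb E_{\mathbb Q}\log\frac{d\mathbb P'}{d\mathbb P}-\{\mathbb E_{\mathbb Q}W(s_n)-W(s_0)\}\Big|\le n\delta.$$

Substituting this into $\mathrm{KL}(\mathbb Q\|\mathbb P')=\mathrm{KL}(\mathbb Q\|\mathbb P)-\mathbb E_{\mathbb Q}\log(d\mathbb P'/d\mathbb P)$ gives the second bound. ∎

**Proof of Lemma 3.** Put $z=p-q$. By symmetry, we may assume $z\ge0$ in the analysis. Flip both coins, and return their difference if it is nonzero and a fair sign otherwise. This gives a $\pm1$ variable with mean $z$. Let $S_t$ be a random walk with these increments, and set $b_t=\sqrt{6t\log T}$.

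Run the walk until it returns to zero, satisfies $|S_t|\ge b_t$, or completes $T$ steps. It *fails* if it stops at zero and *succeeds* otherwise. The procedure runs two independent walks in lockstep. It returns $0$ as soon as one fails, and returns $1$ if both succeed.

**Output probability.** Let $a_t$ be the probability that one walk has not failed by time $t\le T$. By the ballot theorem, the unstopped walk satisfies

$$\Pr(S_1,\ldots,S_t\ne0)=\mathbb E|S_t|/t\in\big[z,\sqrt{z^2+1/t}\,\big].$$

Hoeffding's inequality gives $\Pr(S_t\le-b_t)\le T^{-3}$. From a level $h>0$, the probability of ever returning to zero is $r^h$, where $r=(1-z)/(1+z)$. Also, $\Pr(S_t=h)r^h=\Pr(S_t=-h)$. Thus the probability that $S_t\ge b_t$ and the walk later returns to zero is at most $T^{-3}$ as well.

Summing over times shows that $0\le a_t-\mathbb E|S_t|/t\le2T^{-2}$. Consequently,

$$z^2\le a_t^2\le z^2+1/t+4T^{-2}\le z^2+3/t.$$

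The output has mean $a_T^2$, as required.

**Cost.** The procedure continues after round $t$ with probability at most $a_t^2$. If $tz^2\ge24\log T$, then $tz\ge2b_t$, so each walk is still running with probability at most $T^{-3}$. The expected number of rounds is therefore at most

$$1+24\log T+\sum_{t=1}^T\frac3t+2T^{-2}=O(\log T).\qquad∎$$

**Proof of Theorem 3.** Constants in this proof depend only on $g$ and $\eta$.

**Elementary coins.** A coin with bias $p(s)$ costs at most $n$ transitions: complete a rollout and return $\mathrm{Bernoulli}(R/g)$. From a coin with bias $p$, we obtain each of the following biases with $O(1)$ expected flips.

- Any affine function of $p$ that maps $[0,1]$ into $[0,1]$, using one flip.
- The bias $e^{-g(1-p)}$, by checking that a $\mathrm{Poisson}(g)$ number of flips are all heads.
- The bias $1/(1+yp)$, by checking that a geometric number of flips, supported on $\{0,1,\ldots\}$ with mean $y$, are all tails.

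Products and mixtures of available biases are also available.

**Coins for $G$ and $\Delta$.** For the curved function $F$, Taylor's formula gives

$$D(q,p):=|F(q)-F(p)-F'(p)(q-p)|=\tfrac12(q-p)^2\,\mathbb E\big|F''((1-\Upsilon)p+\Upsilon q)\big|,$$

where $\Upsilon$ has density $2(1-t)$ on $[0,1]$. We have $|F''(p)|=y^2/(1+yp)^2$ at chance steps and $|F''(p)|=g^2e^{gp}$ at decision steps. Both are constant multiples of available biases. Using Lemma 3 for the factor $(q-p)^2$, we obtain a coin whose bias is a known constant times $\widetilde D(q,p)$, where $0\le\widetilde D-D\le C/T$.

Since $Kp=p$ and $F''$ has constant sign,

$$G(s)=\int D(p(s'),p(s))\,K(s,ds').$$

Expanding $F$ around $p_*$ also gives

$$\Delta(s)=D(p(s),p_*)+A(p(s)),\qquad A(p)=\begin{cases}\eta&\text{at chance steps},\\ (e^{-\Psi(g)}-e^{-g'})(1+yp)&\text{at decision steps}.\end{cases}$$

The first case holds because $w_1-w_0$ has minimum $\eta$ at $p_*$. The second holds because the tangent to $e^{gp}$ at $p_*$ is $e^{-\Psi(g)}(1+yp)$.

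The function $A$ is affine and bounded below by a positive constant. For a common constant $C_0$, we can therefore generate coins of biases $\widetilde G(s)/C_0$ and $\widetilde\Delta(s)/C_0$, with

$$0\le\widetilde G-G\le C/T,\qquad 0\le\widetilde\Delta-\Delta\le C/T,\qquad \widetilde\Delta\ge1/C. \tag{4}$$

Each flip of the first coin uses a fresh draw $s'\sim K(s,\cdot)$. Either coin costs $O(n\log T)$ expected transitions.

Now repeatedly choose one of these two coins uniformly and flip it, until a head appears. This takes $O(1)$ expected rounds. The first head belongs to the $\widetilde G$ coin with probability

$$\sigma(s)=\frac{\widetilde G(s)}{\widetilde G(s)+\widetilde\Delta(s)}.$$

**The extended chain.** Define a chain $\widehat{\mathcal C}$ on states $(s,m)$ with reward $R(s)$. If $m$ indexes the curved function, it switches with probability $\sigma(s)$. Otherwise it stays fixed. Independently, the next state is $s'\sim K(s,\cdot)$. The memory affects neither the motion of $s$ nor the reward, so $\widehat V(s,m)=V(s)$.

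If $F_m$ is affine, then $\mathbb EF_{m'}(p(s'))=F_m(p(s))$. If $F_m$ is curved, it is either the concave lower function or the convex upper function. In both cases, (2) gives

$$\big|\mathbb EF_{m'}(p(s'))-F_m(p(s))\big|=|\sigma\Delta-(1-\sigma)G|\le C/T.$$

The last inequality uses (4) and $\sigma\widetilde\Delta=(1-\sigma)\widetilde G$. At decision steps, $F_0,F_1\ge e^{-g'}$, so taking logarithms changes only the constant. Thus $|\widehat{\mathcal B}W-W|\le C/T$. Choose $T=O(n)$ so that this is at most $\eta/n$.

**The reduced chain.** Let $\mathcal C'$ be obtained from $\widehat{\mathcal C}$ and $W$ by Lemma 2. Its reward is $R(s)-w_m(R(s)/g)\in[0,g']$. Since $W(s_0,1)=\mathbb E_{\mathbb P}R$, claim 1 follows.

By the same lemma, the regrets of a strategy in $\mathcal C'$ and $\widehat{\mathcal C}$ differ by at most $2\eta$. Deleting the memory preserves the reward and the conditional law of every chance step. It maps $\widehat{\mathbb P}$ to $\mathbb P$ and cannot increase KL divergence. This proves claim 2.

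At a chance step, $K'=\widehat K$. At a decision step, propose $(s',m')$ from $\widehat K$ and accept it with probability $e^{W(s',m')-g}$. This is one of the elementary biases above, and it is at least $e^{-g-g'}$. Rejection sampling therefore draws exactly from $K'$ with $O(1)$ expected proposals. Every subroutine has a uniform bound on its conditional expected cost, so the total expected cost is $O(n\log n)$. This proves claim 3. ∎

## C Proofs for Section 5

**Proof of Lemma 4.** For pair $0$, take $\nu_x^{(0)}=Bx$. Suppose the inner values converge to $\nu_0,\nu_1$, and put $g=\nu_1-\nu_0$.

Given the signs, the value at an outer leaf $u$ is an average of $M$ independent variables in $[0,B]$. Its variance is at most $B^2/M$, and its mean tends to $\nu_0+gf(Z_u)$. For fixed $L$, these convergences hold simultaneously at all $4^L$ outer leaves. Bellman operators are nonexpansive, so it suffices to evaluate the outer tree with the limiting values.

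By backward induction, the value at an outer vertex then depends only on its depth and the sum of increments above it. Under label $1$, the two children of each chance node have equal values. Under label $0$, the two actions at each decision node have equal values. Let $Y=f(S_L/\sqrt L)$, where $S_L$ is a sum of $L$ independent fair signs. The new limits are

$$\nu_0'=\nu_0+g\,\mathbb EY,\qquad \nu_1'=\nu_0+\log\mathbb Ee^{gY}. \tag{5}$$

If $Y$ were $\mathrm{Bernoulli}(p_*)$, their difference would be $\Psi(g)$.

Choose $f_i$ to approximate, in $L^1$ of the standard Gaussian measure, the indicator of a half-line whose probability is the maximizer in (1) for $g=\Psi^{i-1}(B)$. The difference in (5) is jointly continuous in $g$ and the law of $Y\in[0,1]$. The central limit theorem and induction over the finitely many levels give the result. ∎

**Proof of Theorem 4.** Constants depend only on $f$. Fix a probing rule, which we may assume makes at least one query. Fix also the outer label $x$. Until the last step, expectations are taken under this label.

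**Step 1: likelihoods and query weights.** For each copy, consider the posterior of its label under a *uniform* prior, given only the queries to that copy and their answers. Write the posterior probability of label $1$ as $(1+\vartheta)/2$.

Suppose query $i$ goes to a copy below $u_i$. Let $\mu_i$ be the predictive law of the answer under that copy's uniform prior. Let $d_i$ be the resulting change in $\vartheta$, and put $e_i=\mathbb E_{\mu_i}d_i^2$. Then $\mathbb E_{\mu_i}d_i=0$.

If the prior probability is instead $f(z)$, Bayes' rule gives the predictive density

$$\rho_i(z)=\frac{1+\beta(z)(\vartheta+d_i)}{1+\beta(z)\vartheta},\qquad\beta=2f-1,$$

with respect to $\mu_i$. Here $\vartheta$ is the value before the query. The copies are independent given the outer signs $\xi$. Hence, given $\xi$ and the earlier answers, answer $i$ has density $\rho_i(Z_{u_i})$. The assumptions on $f$ imply

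$$c_f\le\rho_i(z)\le1/c_f,\qquad |\rho_i(z)-\rho_i(z')|\le C|z-z'|\,|d_i|. \tag{6}$$

Give query $i$ the weight $\omega_i=\alpha+e_i+d_i^2\in[\alpha,6]$. It depends only on the transcript, and not on $x$ or $\xi$. We claim that

$$\mathbb E\sum_{i\le\tau}\omega_i\le C\alpha\,\mathbb E\tau. \tag{7}$$

Fix one copy, and condition on $\xi$ and on the rewards in all other copies. The queries to this copy form a probing rule for the inner pair, with some number $\tau'\le Q$ of queries. Under a uniform prior on its label, $\vartheta$ is a martingale. Summing over the queries to this copy gives

$$\mathbb E_{\rm unif}\sum e_i=\mathbb E_{\rm unif}\sum d_i^2=\mathbb E_{\rm unif}\vartheta_{\rm final}^2\le\alpha\,\mathbb E_{\rm unif}\tau'.$$

Relative to this law, the actual transcript of the copy has density $1+\beta(Z_u)\vartheta_{\rm final}\in[2c_f,2]$. Its expected total weight is therefore at most $(3\alpha/c_f)\mathbb E\tau'$. Averaging and summing over copies proves (7).

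**Step 2: an online heavy-path decomposition.** For an outer vertex $v$, let $\omega(v)$ be the total weight of the queries answered below it so far. Each visited internal vertex keeps a mark on one child, according to two rules.

- Before a query is answered, every previously unvisited internal vertex on its path marks the child on that path.
- After the answer, a vertex on the path moves its mark to its child on the path if that child's weight exceeds twice the marked child's weight. We call this a *move* at the vertex.

Between queries, each child has at most twice the weight of the marked child. An unmarked child therefore has at most $2/3$ of its parent's weight. Previously visited vertices have weight in $[\alpha,6Q]$. It follows that

$$\text{each query passes through at most }C\ell\text{ unmarked edges.} \tag{8}$$

Consider a move at $v$ to a child $v'$. At that moment $v'$ is the heaviest child, so $\omega(v)\le4\omega(v')$. When its current unmarked period began, $v'$ weighed no more than the marked child. The weight carried by the mark never decreases. Hence at least half of $\omega(v')$ arrived during this unmarked period.

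Charge $\omega(v)$ to the queries that used the edge to $v'$ during that period, at a rate of at most $8$ per unit of weight. Different moves to the same child use disjoint periods. By (8),

$$\sum_{\text{moves}}\omega(v)\le C\ell\sum_{i\le\tau}\omega_i, \tag{9}$$

where each $\omega(v)$ is evaluated at the time of its move. There are at most $QL$ moves.

**Step 3: information about a single sign.** Let $Z_u^{(v)}$ be the value of $Z_u$ after flipping $\xi_v$. After $t$ answers, define

$$\Lambda_{v,t}=\sum_{i\le t}\log(1+\chi_i),\qquad \chi_i=\frac{\rho_i(Z_{u_i}^{(v)})}{\rho_i(Z_{u_i})}-1.$$

Given the transcript and all other signs, $\xi_v$ has log-odds $\pm\Lambda_{v,t}$. The KL divergence of this conditional law from a fair sign is at most $\tanh^2(\Lambda_{v,t}/2)\le\min\{1,\Lambda_{v,t}^2\}$.

Conditionally on $\xi$, the variables $\chi_i$ are martingale differences. They vanish unless query $i$ lies below $v$. Since $|Z_u^{(v)}-Z_u|\le2/\sqrt L$, (6) gives

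$$\chi_i^2+\mathbb E[\chi_i^2\mid\xi,\text{past}]+|\log(1+\chi_i)-\chi_i|\le C\omega_i/L. \tag{10}$$

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. It implies that, for every real $\lambda$,

$$\exp\Big\{\lambda\sum_{i\le t}\chi_i-\frac{\lambda^2}2\sum_{i\le t}\big(\chi_i^2+\mathbb E[\chi_i^2\mid\xi,\text{past}]\big)\Big\}$$

is a supermartingale. By Ville's inequality and (10), with probability at least $1-e^{-r}$,

$$\lambda\sum_{i\le t}\chi_i\le r+C\lambda^2\omega(v)/L\qquad\text{at all times }t.$$

Apply this with $\lambda=\pm\sqrt{rL/(2^h\alpha)}$ for the integers $0\le h\le\log_2(6Q/\alpha)$, and to every visited internal vertex. There are at most $QL$ such vertices. To justify this union bound under adaptivity, index each vertex by its depth and the first query below it. Its identity is determined before that query is answered, and all its earlier increments vanish.

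Take $r=C_1\ell$ with $C_1$ sufficiently large, and at each time use the $h$ with $2^h\alpha\le\omega(v)<2^{h+1}\alpha$. Outside an event of probability $\alpha/(QL^2)$, all visited internal vertices satisfy, at all times,

$$|\Lambda_{v,t}|\le C\sqrt{\ell\,\omega(v)/L}+C\omega(v)/L.$$

This implies $\min\{1,\Lambda_{v,t}^2\}\le C\ell\,\omega(v)/L$. Combining it with (7), (9), and $\tau\ge1$ gives

$$\mathbb E\sum_{\text{moves}}\min\{1,\Lambda_{v,t}^2\}\le\frac{C\ell^2}{L}\,\mathbb E\sum_{i\le\tau}\omega_i+\frac\alpha L\le\frac{C\alpha\ell^2}{L}\,\mathbb E\tau. \tag{11}$$

**Step 4: comparison with a process that ignores the label.** Define a process $\mathbb A_x$ as follows. Draw the signs from their prior and run the probing rule. Generate each answer with density $\rho_i(Z_{u_i})$, using the current signs. At each move at $v$, redraw $\xi_v$ from its conditional law given the transcript and the other current signs. Simultaneous moves are processed from the root downward.

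Moves are determined by the transcript, and each redraw preserves the conditional law of the signs given the transcript. By induction, *the transcript and the current signs have, at every moment, the same joint law as in the original experiment.*

Let $\mathbb A_x$ keep a record of all answers. Whenever a vertex first receives a mark or moves it, also record the increment on its newly marked edge, after any redraw. For fixed $x$, the record determines the current sign at every vertex that carries a mark.

Define a second law $\mathbb B$ on records. Every recorded increment is a fresh fair sign. Answer $i$ has density $\rho_i(\widetilde Z_i)$, where $\widetilde Z_i$ is $L^{-1/2}$ times the sum of the most recently recorded increments on the marked edges of the query path. Unmarked edges contribute zero. The law $\mathbb B$ does not depend on $x$.

We apply the chain rule to $\mathrm{KL}(\mathbb A_x\|\mathbb B)$. There are three types of entries.

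- At a first marking, the sign has influenced no earlier entry. It is fair under both laws and contributes zero.
- A move contributes at most $\min\{1,\Lambda_{v,t}^2\}$.
- For an answer, (8) gives $|Z_{u_i}-\widetilde Z_i|\le C\ell/\sqrt L$. Bounding KL by $\chi^2$ divergence and using (6), its contribution is at most $C\ell^2e_i/L$.

Index these bounds by query number and, for moves, by depth. Each is a function of the transcript and current signs at that moment. Its expectation therefore equals its expectation in the original experiment. By (7) and (11),

$$\mathrm{KL}(\mathbb A_x\|\mathbb B)\le C\alpha\ell^2L^{-1}\,\mathbb E[\tau\mid x].$$

Finally, let $x$ be uniform. Pinsker's inequality, the variational formula for mutual information, and data processing give

$$\mathbb E\theta^2\le2I(x;\text{transcript})\le\sum_{x=0}^1\mathrm{KL}(\mathbb A_x\|\mathbb B)\le C\alpha\ell^2L^{-1}\,\mathbb E\tau.\qquad∎$$

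**Proof of Lemma 5.** Take $Q=H^j$. Applying Theorem 4 a total of $j$ times shows that pair $j$ is $\alpha_j$-opaque, with

$$\alpha_j\le C\{(\log H)^2/H\}^j.$$

Indeed, for large $H$, every intermediate opacity parameter can be taken in $[H^{-j},1]$. Thus $\ell=O(\log H)$ in each application.

Stop the test if it tries to make more than $4N/a_0$ calls. By Markov's inequality, its acceptance probabilities still differ by at least $a_0/2$. Reading a new leaf reward requires at least $H/2$ calls inside that leaf's corridor. All other simulator responses are independent of the rewards. The stopped test is therefore a randomized probing rule with at most $q=8N/(a_0H)$ queries.

If $q>Q$, the claim follows directly. Otherwise, condition on the test's internal randomness and on the randomness of the transitions. The total variation distance between the two transcript laws is $\mathbb E|\theta|\le\sqrt{\alpha_jq}$. Hence $a_0^2/4\le\alpha_jq$, which proves the claim. ∎

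## D Proofs for Section 3

**Upper bounds in Theorems 1 and 2.** Construct $\mathcal C_0,\ldots,\mathcal C_{k-1}$ as in Section 4.3. By claim 3 of Theorem 3, one transition of $\mathcal C_j$ costs $O((H\log H)^j)$ expected calls. A complete rollout costs $O(H^{j+1}(\log H)^j)$.

Let $\overline R_j$ be the mean reward of $\mathcal C_j$. Repeated use of claim 1, followed by Lemma 1, gives

$$\Big|V(s_0)-\sum_{j=0}^{k-1}\overline R_j-\tfrac12\Psi(g_{k-1})\Big|\le\tfrac12\Psi(g_{k-1})+(k-1)\eta.$$

As $\eta\to0$, the right side tends to $\Psi^k(B)/2$. If $\Psi^k(B)<2\varepsilon$, fix $\eta$ so that it is strictly less than $\varepsilon$. By Hoeffding's inequality, a number of rollouts depending only on $B$ and $\varepsilon$ then makes (3) accurate within $\varepsilon$ with probability at least $2/3$.

For control, the agent follows $\mathcal C_{k-1}$. At a decision step, it simulates one transition and plays the resulting action. At a chance step, it updates its memory bits by simulation and lets the real environment supply the transition. Claim 3 shows that this produces the path law of $\mathcal C_{k-1}$. By Lemma 1 and claim 2, the regret in the original MDP is at most $\Psi(g_{k-1})+2(k-1)\eta$. This is less than $\varepsilon$ for small $\eta$ whenever $\Psi^k(B)<\varepsilon$. The cost is that of one rollout. ∎

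**Lower bound in Theorem 1.** Put $j=k-1$. Since $\Psi^j(B)>2\varepsilon$, Lemma 4 gives links for which $\nu_1^{(j)}-\nu_0^{(j)}>2\varepsilon$ for all large $H$. For each such $H$, choose $M$ so large that, with probability at least $0.99$ under each label, the value lies more than $\varepsilon$ from the midpoint of these two numbers, on the correct side.

Comparing a valid planner's output with the midpoint identifies either label with probability at least $0.65$. Lemma 5, with $a_0=0.3$, gives the bound. ∎

**Lower bound in Theorem 2.** Put $j=k-1\ge1$ and $\Gamma_i=\nu_1^{(i)}-\nu_0^{(i)}$. We have $\Psi^{j-1}(B)>\Psi^j(B)>\varepsilon$. By Lemma 4, there are links and a constant $\gamma>0$ such that, for large $H$,

$$\Gamma_j\ge\varepsilon+\gamma,\qquad \Gamma_{j-1}\ge\Psi^j(B)+2\gamma.$$

We first describe how to recover the label of a copy of pair $j-1$. Apply the upper bound of Theorem 1 with accuracy $(\Psi^j(B)+\gamma)/2$. Take the median of a constant number of runs, and compare it with the midpoint of $\nu_0^{(j-1)}$ and $\nu_1^{(j-1)}$. If the copy's value is within $\gamma/4$ of its limit, this errs with probability at most $\gamma/(8B)$. It uses $O(H^j(\log H)^{j-1})$ expected calls.

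Now take a valid agent with expected cost at most $N$. Run it on pair $j$ for $L$ steps, generating the real transitions from the known kernel. Let $U$ be the outer leaf it reaches. Choose a copy below $U$ uniformly, and accept if its recovered label is $1$.

Fix $H$ and let $M\to\infty$. Simultaneously for all outer leaves $u$, the fraction of copies with label $1$ tends in probability to $f_j(Z_u)$. The fraction whose value is farther than $\gamma/4$ from its limit tends in probability to zero. Thus the acceptance probability under label $x$ is within $\gamma/(8B)+o(1)$ of $\mathbb E_xf_j(Z_U)$.

Let $Y=f_j(S_L/\sqrt L)$. Under label $0$, every increment along the real path is a fresh fair sign, whatever the agent does. Hence $\mathbb E_0f_j(Z_U)=\mathbb EY$.

On any fixed instance, the chain rule for KL divergence and the optimality of $V$ give $J(\pi)\le\mathbb EV(U)$. Since the agent is $\varepsilon$-optimal, $\mathbb EV(U)\ge V(s_0)-\varepsilon$. Averaging under label $1$ and using (5) gives

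$$\Gamma_{j-1}\{\mathbb E_1f_j(Z_U)-\mathbb EY\}\ge\Gamma_j-\varepsilon-o(1)\ge\gamma-o(1).$$

Since $\Gamma_{j-1}\le B$, the acceptance probabilities differ by at least $\gamma/(2B)$ for large $M$. Lemma 5 yields

$$N+O\big(H^j(\log H)^{j-1}\big)\ge cH^{j+1}/(\log H)^{2j}.$$

For large $H$, the second term on the left is at most half of the right side. This proves the bound. ∎

**Proof of Corollary 1.** For $0<g\le1$, Hoeffding's lemma and the choice $p=1/2$ in (1) give

$$g^2/9\le\log\cosh(g/2)\le\Psi(g)\le g^2/8.$$

For $B\ge1$, monotonicity then shows that $\Psi^{\kappa(B)}(B)\in[1/9,1]$. After $i$ further iterations, the value lies in $[9\cdot81^{-2^i},\,8\cdot8^{-2^i}]$. Reaching either $\varepsilon$ or $2\varepsilon$ therefore takes $\log_2\log(1/\varepsilon)+O(1)$ further iterations.

As $g\to\infty$, (1) gives $g-\Psi(g)=\log g+1+o(1)$. Each iteration in $[B/\log^2B,\,B]$ thus decreases the value by $(1+o(1))\log B$. Each remaining iteration above $1$ decreases it by at least a positive constant, so there are $O(B/\log^2B)$ of them. Hence $\kappa(B)\sim B/\log B$. ∎

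## References

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

Ben-David, S. and Blais, E. (2020). A tight composition theorem for the randomized query complexity of partial functions. *FOCS*.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18.

Cazenave, T. (2009). Nested Monte-Carlo search. *IJCAI*.

Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Choulli, T. and Stricker, C. (1998). Séparation d'une sur- et d'une sousmartingale par une martingale. *Séminaire de Probabilités XXXII*.

Dam, T. (2026). Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.

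Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.

Foster, D. J., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453.

Grill, J.-B., Domingues, O. D., Ménard, P., Munos, R., and Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*. arXiv:2604.19695.

Kappen, H. J. (2005). Path integrals and symmetry breaking for optimal control theory. *Journal of Statistical Mechanics*.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4.

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

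Levine, S. (2018). Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909.

Liu, A. (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

Meunier, M., Reisinger, C., and Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26.

Specht, W. (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74.

Tesauro, G. and Galperin, G. (1996). On-line policy improvement using Monte-Carlo search. *NIPS*.

Todorov, E. (2006). Linearly-solvable Markov decision problems. *NIPS*.

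van der Laan, L., Bibaut, A., and Kallus, N. (2025). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv preprint.

Ziebart, B. D., Bagnell, J. A., and Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.
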